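# Optimal communication rate under multiscale similarity by gradient-tracking and heavy-ball momentum

Claude

*Autonomous unpublished manuscript*

**Abstract:** Communication bounds for accelerated distributed methods are usually the product of a network factor and a condition-number factor. We show how this product changes when heterogeneity is measured separately at every distance. The global objective is $\mu$-strongly convex, and the local functions may be nonconvex. For each $r$, a known linear combination of the local functions at distance less than $r$ from a root differs from the global objective by a $\delta_r$-smooth function. Here $\delta_0\ge\dots\ge\delta_R\ge\mu$ are known, and $R$ is the largest distance from the root. Put $M=\sum_{r=0}^R(2r+1)\delta_r$. We give a single-loop algorithm that reaches relative objective error $\varepsilon$ in $O(\sqrt{M/\mu}\,\ln(4/\varepsilon))$ rounds on any connected undirected network. It uses a spanning tree and exact local gradients. For every graph, root, and such profile with $\delta_0\ge4\mu$, this rate is optimal up to an absolute constant among zero-respecting methods in high dimension. In particular, if $\delta_r$ decays to $\mu$ like $r^{-a}$ with $a>2$, the network radius is added to the square root of the condition number instead of multiplying it.

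**Key words:** Distributed optimization; Gradient tracking; Heavy-ball momentum; Similarity; Communication complexity

## 1 Introduction

In machine learning, sensing, and control, the data defining an objective are often spread over a network. The $m$ agents then have to solve

$$\mathrm{P0}:\quad \min_{x\in\mathbb R^n} f(x)=\frac1m\sum_{i=1}^m f_i(x),$$

where agent $i$ can evaluate only $\nabla f_i$ and can communicate only with its neighbors. We study the number of communication rounds required when $f$ is $L$-smooth and $\mu$-strongly convex, with condition number $Q=L/\mu$.

### 1.1 Literature review

Gradient tracking converges linearly with a constant step-size (Qu and Li, 2018). It has been combined with heavy-ball momentum (Xin and Khan, 2020), with variance reduction (Xin et al., 2020), and with both (Sun et al., 2021). The last two works require convexity only of the global objective. Sun et al. (2021) observed acceleration experimentally and left its theoretical analysis open. A constant heavy-ball term alone cannot give the rate $1-\Theta(Q^{-1/2})$ on all smooth strongly convex functions (Goujaud et al., 2023).

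Scaman et al. (2017) showed that, when only $Q$ is controlled, the optimal number of rounds is of order $\mathrm{diam}\cdot\sqrt Q\ln(1/\varepsilon)$. Nesterov's method on a spanning tree attains this bound. For gossip methods, the inverse square root of the spectral gap replaces the diameter (Scaman et al., 2017; Kovalev et al., 2020; Li et al., 2020).

If every $f_i-f$ is $\delta$-smooth, a local function can serve as a preconditioner (Shamir et al., 2014; Hendrikx et al., 2020). The factor $\sqrt Q$ then becomes $\sqrt{1+\delta/\mu}$ (Arjevani and Shamir, 2015; Kovalev et al., 2022). Tian et al. (2022) obtained this improvement over general networks, with a lower bound matching up to logarithms. The network factor still multiplies it. Heterogeneity after neighborhood averaging has been studied for stochastic gradient descent (Dandi et al., 2022; Le Bars et al., 2023). Zhang and Jaillet (2025) used several communication time scales for nonsmooth convex local functions.

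Our construction also draws on work about delays and momentum. Gürbüzbalaban et al. (2026) showed that standard momentum methods lose acceleration under delay, and studied delay-resistant acceleration. Kluger et al. (2026) compensated for a one-step delay by extrapolating the query point. Correcting a predicted gradient once the true one arrives is the principle of optimistic methods (Popov, 1980; Flaspohler et al., 2021). Lucas et al. (2019) used several momentum buffers for damping. Our proof is a passivity argument in the spirit of Lessard et al. (2016).

### 1.2 Motivations and contributions

A single similarity constant cannot distinguish two very different networks. In the first, two types of agents occupy opposite halves of a ring. In the second, they alternate along it. Individual agents are equally unrepresentative in both, but in the second, any two neighbors together know the global objective. In general, larger neighborhoods give better approximations and take longer to consult.

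One could exploit this by nesting two-level methods, but the constants in their guarantees then multiply across levels. We instead run all distance scales at once, using the two mechanisms combined by Sun et al. (2021): tracking and momentum. The contributions are as follows.

1. We prove a global accelerated rate for a strongly convex sum of smooth, possibly nonconvex terms whose gradients arrive with different known delays. The constant is independent of the number of terms (Proposition 1).

2. We deduce that $O(\sqrt{M/\mu}\,\ln(4/\varepsilon))$ rounds suffice, where $M=\sum_r(2r+1)\delta_r$ is determined by the similarity profile (Theorem 1). Each tree edge carries one vector in each direction per round.

3. We prove a matching lower bound for zero-respecting methods on every rooted graph and for every admissible profile with $\delta_0\ge4\mu$ (Theorem 2). On rings, a bound within a square-root logarithmic factor holds for a much more regular class of instances (Theorem 3 and Remark 2).

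To our knowledge, neither this characterization nor Proposition 1 has appeared before. These results concern a new algorithm with exact local gradients. We make no claim about the rate of the stochastic recursion of Sun et al. (2021).

Throughout, $\|\cdot\|$ is the Euclidean norm, $x^*$ minimizes $f$, and $f^*=f(x^*)$. A function is called $\delta$-smooth if its gradient is $\delta$-Lipschitz.

## 2 Problem formulation and algorithm development

### 2.1 Distributed optimization problem

Let $\mathcal G$ be a connected undirected graph with $m\ge2$ nodes. Fix a root $o$. Let $d_i$ be the distance from $o$ to node $i$, and put $R=\max_i d_i$.

**Assumption 1** Each $f_i$ is differentiable, and $f$ is $\mu$-strongly convex with $\mu>0$.

**Assumption 2** There are known numbers $\delta_0\ge\delta_1\ge\dots\ge\delta_R\ge\mu$ and known real weights $\pi_{r,i}$ such that, for $0\le r\le R$,

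$$f-F_r\ \text{ is }\delta_r\text{-smooth},\qquad F_r:=\sum_{i:\,d_i<r}\pi_{r,i}f_i. \tag{1}$$

**Assumption 3** In one round, each node evaluates its gradient at points available to it at the start of the round. It then exchanges messages with its neighbors.

Since $F_0=0$, the number $\delta_0$ is a smoothness constant of $f$. We set $F_{R+1}=f$ and $\delta_{R+1}=0$, and define

$$M=\sum_{r=0}^{R}(2r+1)\delta_r\ \ge\ \mu(R+1)^2. \tag{2}$$

**Remark 1** Every $L$-smooth objective satisfies Assumption 2 with $F_r=0$ and $\delta_r=L$. Neighborhood averages may give much smaller values. Dissimilarities below $\mu$ are rounded up to $\mu$. No bound on $\|\nabla f_i(x)-\nabla f(x)\|$ is required.

For lower bounds we use zero-respecting methods (Carmon et al., 2020). Each node has a set of known coordinates, initially empty, and may query or output only vectors supported on this set. In each round, the node first adds the supports of the gradients it has evaluated. It then adds the sets of its neighbors. Randomization and arbitrarily many queries and messages per round are allowed. The class contains all linear-span methods started at zero, including the following algorithm with $x_0=0$.

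### 2.2 Algorithm development

We split $f$ into dyadic distance scales. Let $H=1+\lceil\log_2(R+1)\rceil$ and $r_0=0$. For $1\le l\le H$, put

$$r_l=\min\{2^{l-1},R+1\},\qquad h_l=F_{r_l}-F_{r_{l-1}},\qquad \lambda_l=2\delta_{r_{l-1}},\qquad \tau_l=2r_l. \tag{3}$$

Then $f=\sum_l h_l$, and $h_l$ is $\lambda_l$-smooth. The root can obtain a gradient of $h_l$ with delay $\tau_l$. Even when all $f_i$ are convex, $h_l$ need not be.

Given $\gamma>0$, define

$$\rho=1+\gamma,\qquad K_l=16\lambda_l\tau_l,\qquad \omega_l=\frac1{(1+\gamma\tau_l)(1+\rho\tau_l)},$$

$$\alpha^{-1}=\sum_lK_l(1-\omega_l),\qquad \beta_l=\alpha K_l\tau_l\omega_l. \tag{4}$$

Set $x_t=x_0$ and $u_t^l=0$ for $t\le0$. For $t\ge1$, the recursion is

$$y_t=\sum_l\Big[\nabla h_l(\hat x_t^l)+\nabla h_l(x_{t-\tau_l})-\nabla h_l(\hat x_{t-\tau_l}^l)\Big], \tag{5a}$$

$$x_t=x_{t-1}-\alpha y_t+\sum_l\beta_lu_{t-1}^l, \tag{5b}$$

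$$u_t^l=\frac{\tau_lu_{t-1}^l+x_t-x_{t-1}}{1+\rho\tau_l}, \tag{5c}$$

where $\hat x_t^l=2x_{t-\tau_l}-x_{t-2\tau_l}$ for every integer $t$.

The tracker (5a) evaluates each term at a prediction of the current point. It also cancels the error of the prediction made $\tau_l$ steps earlier. The buffer $u^l$ is a heavy-ball term with memory of order $\tau_l$.

**Algorithm 1** Multiscale tracking with momentum at each node $i$

*Initialization:* Fix a shortest-path tree rooted at $o$ and a common point $x_0$. Set $\gamma=\sqrt{\mu/M}/40$. Let $y_t^i$ denote the sum of the terms in (5a) that involve $\nabla f_i$. Number the rounds from $1-R$.

*For each $t\ge1$, concurrently:*

1. In round $t-d_i+1$, each node $i\ne o$ adds $y_t^i$ to the partial sums of $y_t$ received from its children, and sends the result to its parent.
2. At the end of round $t$, the root forms $y_t$ and applies (5b) and (5c).
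3. In round $t+d_i$, each node $i\ne o$ receives $x_t$ from its parent.

This schedule is feasible. If $f_i$ occurs in $h_l$, then $\tau_l\ge2d_i+2$. Hence $y_t^i$ depends only on iterates $x_s$ with $s\le t-2d_i-2$, which node $i$ has by the end of round $t-d_i-2$. Each node evaluates at most $H+1$ local gradients per round and stores $O(R)$ vectors.

## 3 Convergence analysis of the proposed algorithm

We analyze system (5) for an arbitrary decomposition $f=\sum_lh_l$, where $h_l$ is $\lambda_l$-smooth with $\lambda_l>0$ and the delays $\tau_l$ are positive integers. We require

$$\gamma\max_l\tau_l\le\frac18,\qquad 32\gamma^2\sum_l\lambda_l\tau_l^2\le\mu. \tag{6}$$

### 3.1 Preliminaries

Fix $T\ge1$. For vector sequences $v=(v_t)_{t\le T}$ that are constant on $t\le0$, define

$$\langle v,v'\rangle_T=\sum_{t\le T}\rho^t\langle v_t,v'_t\rangle,\qquad \|v\|_T^2=\langle v,v\rangle_T.$$

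These sums converge because $\rho>1$. We use the commuting operators

$$(Bv)_t=v_{t-1},\qquad \Delta=I-B,\qquad \Lambda=\rho I-B,\qquad S_\tau=I+B+\dots+B^{\tau-1}.$$

Note that $I-B^\tau=S_\tau\Delta$. Put $\chi=e^{1/16}<1.07$.

**Lemma 1** If $\gamma\tau\le1/8$, then

$$\|Bv\|_T\le\sqrt\rho\,\|v\|_T,\qquad \|S_\tau v\|_T\le\chi\tau\|v\|_T,$$

$$\|(I-B^\tau)v\|_T\le(1+\chi)\|v\|_T,\qquad \|\Delta v\|_T\le\|\Lambda v\|_T.$$

**Proof** The first inequality follows by shifting the summation index. It implies the next two, since $\rho^{\tau/2}\le\chi$. For the last, expanding the squares gives

$$\|\Lambda v\|_T^2-\rho\|\Delta v\|_T^2=\gamma\big(\rho\|v\|_T^2-\|Bv\|_T^2\big)\ge0.\qquad\blacksquare$$

Let $e_t=x_t-x^*$ and $z=\Lambda e$. For each level, define $\xi^l$ by

$$(I+\tau_l\Lambda)\xi^l=e,\qquad \xi_t^l=\frac{e_0}{1+\gamma\tau_l}\quad(t\le0),$$

and put

$$w^l=\Lambda\xi^l,\qquad q^l=\tau_l\Lambda w^l=\tau_l\Lambda^2\xi^l.$$

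Thus $z=w^l+q^l$ for every $l$. The prediction error

$$\eta_t^l=\nabla h_l(\hat x_t^l)-\nabla h_l(x_t)$$

vanishes for $t\le0$. Finally, define

$$\nu=\sum_l\frac{K_l\tau_l\gamma^2}{1+\gamma\tau_l},\qquad g(x)=f(x)-f^*-\frac\nu2\|x-x^*\|^2.$$

By (6), we have $\nu\le\gamma^2\sum_lK_l\tau_l\le\mu/2$. Under Assumption 1, $g$ is therefore convex and

$$\tfrac12(f-f^*)\le g\le f-f^*. \tag{7}$$

**Lemma 2** For $1\le t\le T$,

$$\nabla g(x_t)+\sum_l\big(K_lq_t^l+\eta_t^l-\eta_{t-\tau_l}^l\big)=0. \tag{8}$$

**Proof** Eq. (5c) states that $(I+\tau_l\Lambda)u^l=\Delta e$. The sequence $\Delta\xi^l$ satisfies the same recursion and also vanishes for $t\le0$. Hence $u^l=\Delta\xi^l$.

Since $\Lambda=\Delta+\gamma I$, expansion verifies the identity

$$\tau\Lambda^2-\frac{\tau\gamma^2}{1+\gamma\tau}(I+\tau\Lambda)=\Delta(I+\tau\Lambda)-\frac{\Delta}{1+\gamma\tau}.$$

Applying it to $\xi^l$ and using (5c), we get

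$$q_t^l-\frac{\tau_l\gamma^2}{1+\gamma\tau_l}e_t=(\Delta e)_t-\frac{u_t^l}{1+\gamma\tau_l}=(1-\omega_l)(x_t-x_{t-1})-\tau_l\omega_lu_{t-1}^l.$$

Multiply by $K_l$ and sum over $l$. By (4) and (5b), the result is $\sum_lK_lq_t^l-\nu e_t=-y_t$. Also, (5a) gives $y_t=\nabla f(x_t)+\sum_l(\eta_t^l-\eta_{t-\tau_l}^l)$. These two equations yield (8). $\blacksquare$

### 3.2 Auxiliary results

The next two lemmas show that the momentum term of each level absorbs the tracking error of that same level. This is why no constant accumulates across levels. We omit the index $l$ in both lemmas.

**Lemma 3** Under (6), $\|\eta\|_T\le\frac K4\|q\|_T$.

**Proof** We have $x-\hat x=(I-B^\tau)^2e$ and $e=\xi+\tau\Lambda\xi$. Therefore

$$x-\hat x=S_\tau^2\Delta^2\xi+\tau(I-B^\tau)S_\tau\Delta\Lambda\xi.$$

By Lemma 1, both $\|\Delta^2\xi\|_T$ and $\|\Delta\Lambda\xi\|_T$ are at most $\|\Lambda^2\xi\|_T=\|q\|_T/\tau$. Hence

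$$\|x-\hat x\|_T\le\big(\chi^2+\chi(1+\chi)\big)\tau\|q\|_T\le4\tau\|q\|_T.$$

The claim follows from $\|\eta_t\|\le\lambda\|x_t-\hat x_t\|$ and $K=16\lambda\tau$. $\blacksquare$

**Lemma 4** Under (6),

$$\sum_{t=1}^T\rho^t\langle Kq_t+\eta_t-\eta_{t-\tau},z_t\rangle\ge-\rho K\tau\gamma^2\|e_0\|^2. \tag{9}$$

**Proof** Since $z=w+q$ and $q_t=\tau(\rho w_t-w_{t-1})$,

$$\langle q_t,z_t\rangle\ge\|q_t\|^2+\frac\tau2\big(\rho\|w_t\|^2-\|w_{t-1}\|^2\big).$$

For $t\le0$, we have $\|w_t\|\le\gamma\|e_0\|$ and $q_t=\tau\gamma w_0$. Using $\sum_{t\le0}\rho^t=\rho/\gamma$, we obtain

$$\sum_{t\le0}\rho^t\|q_t\|^2+\frac{\rho\tau}2\|w_0\|^2\le\rho\tau\gamma^2\Big(\gamma\tau+\frac12\Big)\|e_0\|^2\le\rho\tau\gamma^2\|e_0\|^2.$$

Summing the first inequality with weights $K\rho^t$ thus gives

$$\sum_{t=1}^T\rho^t\langle Kq_t,z_t\rangle\ge K\|q\|_T^2+\frac{K\tau}2\rho^T\|w_T\|^2-\rho K\tau\gamma^2\|e_0\|^2. \tag{10}$$

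Next, let $E=S_\tau\eta$, so that $(I-B^\tau)\eta=\Delta E$. Summation by parts gives

$$\langle\Delta E,w\rangle_T=\rho^T\langle E_T,w_T\rangle-\sum_{t\le T}\rho^{t-1}\langle E_{t-1},\rho w_t-w_{t-1}\rangle=\rho^T\langle E_T,w_T\rangle-\frac{\langle BE,q\rangle_T}{\rho\tau}.$$

By Lemma 1,

$$\frac{|\langle BE,q\rangle_T|}{\rho\tau}\le\chi\|\eta\|_T\|q\|_T,\qquad |\langle\Delta E,q\rangle_T|\le(1+\chi)\|\eta\|_T\|q\|_T.$$

The Cauchy–Schwarz inequality gives $\rho^T\|E_T\|^2\le\chi^2\tau\|\eta\|_T^2$. Young's inequality then yields

$$\rho^T|\langle E_T,w_T\rangle|\le\frac{K\tau}2\rho^T\|w_T\|^2+\frac{\chi^2}{2K}\|\eta\|_T^2.$$

Combining these estimates with $z=w+q$ and Lemma 3, we find

$$|\langle\Delta E,z\rangle_T|\le\Big(\frac{1+2\chi}4+\frac{\chi^2}{32}\Big)K\|q\|_T^2+\frac{K\tau}2\rho^T\|w_T\|^2. \tag{11}$$

The coefficient in parentheses is less than $1$. Since $\Delta E$ vanishes for $t\le0$, inequalities (10) and (11) prove (9). $\blacksquare$

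The lower bounds use a variant of the quadratic chain of Nesterov (2004), with links of many lengths acting in parallel. For $x=(a_1,\dots,a_N,b_1,\dots,b_N)$ and $\theta>0$, define

$$\psi_r(x)=\frac12\sum_{j\ge1}(b_j-a_{j-r})^2,\qquad r\ge0.$$

Here $a_j=e^{-\theta j}$ for $j\le0$, and $a_j=b_j=0$ for $j>N$. Each variable occurs in one square, so $0\preceq\nabla^2\psi_r\preceq2I$.

**Lemma 5** Let $c_0>0$, and let $c_1,\dots,c_{\bar r}\ge0$ be not all zero. Put $C=\sum_{r=0}^{\bar r}c_r$. There is $\theta>0$ with

$$\theta^2\le\frac{\mu(\mu+2C)}{c_0\sum_rr^2c_r} \tag{12}$$

for which the following holds. For any $J\ge0$ and all sufficiently large $N$, the minimizer $x^*$ of $\Psi=\frac\mu2\|\cdot\|^2+\sum_rc_r\psi_r$ satisfies

$$\|x-x^*\|\ge\tfrac12e^{-\theta J}\|x^*\|>0$$

for every $x$ whose coordinates $a_j,b_j$ vanish for $j>J$.

**Proof** Let $P(\theta)=\sum_rc_re^{\theta r}$. The product

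$$P(\theta)P(-\theta)=\sum_{r,r'}c_rc_{r'}\cosh\big(\theta(r-r')\big)$$

equals $C^2$ at $\theta=0$ and is at least $C^2+\theta^2c_0\sum_rr^2c_r$. Hence it equals $(\mu+C)^2$ at some $\theta>0$ satisfying (12).

First consider $\Psi$ on square-summable sequences, with $N=\infty$. Its stationarity conditions are

$$(\mu+C)b_j=\sum_rc_ra_{j-r},\qquad (\mu+C)a_j=\sum_rc_rb_{j+r}\qquad(j\ge1).$$

They are solved by $a_j=e^{-\theta j}$ and $b_j=P(\theta)e^{-\theta j}/(\mu+C)$. Call this minimizer $x^\infty$. Its part with indices $j>J$ has norm at least $e^{-\theta J}\|x^\infty\|$.

For finite $N$, let $\tilde x$ be the truncation of $x^\infty$. Strong convexity gives

$$\frac\mu2\|x^*-x^\infty\|^2\le\Psi(x^*)-\Psi(x^\infty)\le\Psi(\tilde x)-\Psi(x^\infty).$$

The right-hand side tends to zero as $N\to\infty$, which proves the claim. $\blacksquare$

### 3.3 Main results

**Proposition 1** Let $f=\sum_lh_l$ be $\mu$-strongly convex, where each $h_l$ is $\lambda_l$-smooth and possibly nonconvex. For any positive integer delays $\tau_l$ and any $\gamma>0$ satisfying (6), system (5) obeys

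$$f(x_T)-f^*\le4(1+\gamma)^{-T}\big(f(x_0)-f^*\big),\qquad T\ge1. \tag{13}$$

**Proof** We have $z_t=x_t-x_{t-1}+\gamma(x_t-x^*)$. Since $g$ is convex and $g(x^*)=0$,

$$\langle\nabla g(x_t),z_t\rangle\ge\rho g(x_t)-g(x_{t-1}).$$

Take the inner product of (8) with $\rho^tz_t$ and sum over $1\le t\le T$. Applying Lemma 4 to each level gives

$$0\ge\rho^{T+1}g(x_T)-\rho g(x_0)-\rho\gamma^2\sum_lK_l\tau_l\|e_0\|^2.$$

Therefore

$$\rho^Tg(x_T)\le g(x_0)+\frac\mu2\|e_0\|^2\le2\big(f(x_0)-f^*\big).$$

Inequality (7) now gives (13). $\blacksquare$

**Theorem 1** Let Assumptions 1–3 hold and $0<\varepsilon<1$. After

$$2R+\Big\lceil41\sqrt{M/\mu}\,\ln(4/\varepsilon)\Big\rceil=O\big(\sqrt{M/\mu}\,\ln(4/\varepsilon)\big)$$

rounds of Algorithm 1, every node holds a point $x$ with $f(x)-f^*\le\varepsilon\big(f(x_0)-f^*\big)$.

**Proof** We verify (6) for the decomposition (3). The first level has $\lambda_1\tau_1^2=8\delta_0$. For $l\ge2$, put $r=r_{l-1}=2^{l-2}\le R$. Then $\lambda_l\tau_l^2\le32r^2\delta_r$. Monotonicity of the profile gives

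$$\frac34r^2\delta_r\le\sum_{r/2<j\le r}(2j+1)\delta_j.$$

These ranges of $j$ are disjoint, so $\sum_l\lambda_l\tau_l^2\le43M$. Since $32\cdot43<40^2$, the second condition in (6) holds. By (2), we also have $\gamma\tau_l\le2\gamma(R+1)\le1/20$.

Now apply Proposition 1, noting that $\ln(1+\gamma)\ge\gamma/(1+\gamma)\ge\sqrt{\mu/M}/41$. The start-up and the final broadcast take $R$ rounds each, and $R\le\sqrt{M/\mu}$ by (2). $\blacksquare$

**Theorem 2** Fix any connected graph, any root, and any profile $\delta_0\ge\dots\ge\delta_R\ge\mu$ with $\delta_0\ge4\mu$. For every $T$, there are a dimension $n$ and convex quadratic functions $f_i$ satisfying Assumptions 1 and 2 with the following property. After $T$ rounds of any zero-respecting method, the output $x$ of the root satisfies

$$\|x-x^*\|\ge\tfrac12\exp\Big(-6(T+1)\sqrt{\mu/M}\Big)\|x^*\|>0. \tag{14}$$

**Proof** In Lemma 5, take

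$$c_0=\frac{\delta_0}4,\qquad c_r=\frac{\delta_{r-1}-\delta_r}8\quad(1\le r\le R+1).$$

Then $C=3\delta_0/8$ and $\mu+2C\le\delta_0$. Summation by parts gives $\sum_rr^2c_r=M/8$. Hence $\theta^2\le32\mu/M$.

For each $1\le d\le R$, choose one node $i_d$ at distance $d$ from the root. Set

$$f_o=m\Big(\frac\mu2\|\cdot\|^2+c_0\psi_0+c_1\psi_1\Big),\qquad f_{i_d}=m\,c_{d+1}\psi_{d+1},$$

and let all other local functions be zero. Then $f=\Psi$ is $\mu$-strongly convex and $\delta_0$-smooth. With $\pi_{r,i}=1/m$ and $r\ge1$, the difference $f-F_r=\sum_{r'>r}c_{r'}\psi_{r'}$ is $(\delta_r/4)$-smooth. Both assumptions therefore hold.

We claim that, after $t$ rounds,

$$\text{node }i\text{ knows }a_j\text{ only if }j\le t,\quad\text{and knows }b_j\text{ only if }j\le t+d_i+1. \tag{15}$$

This is true for $t=0$. Suppose it holds for $t$.

At a node of depth $d$, the function $\psi_{d+1}$ couples only $b_j$ with $a_{j-d-1}$. Its linear terms involve only $b_j$ with $j\le d+1$. Its gradient thus preserves both bounds in (15), as does the gradient of $\frac\mu2\|\cdot\|^2$. The function $\psi_0$ is held only by the root, where it can produce $a_j$ or $b_j$ only for $j\le t+1$. Finally, the depths of neighbors differ by at most one. Hence (15) holds for $t+1$ after the exchange.

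After $T$ rounds, the root knows no coordinate with index above $T+1$. Lemma 5 with $J=T+1$ gives (14). $\blacksquare$

**Corollary 1** Fix a rooted graph and a profile as in Theorem 2, and let $0<\varepsilon\le\mu/\delta_0$. Consider zero-respecting methods and all instances, of any dimension, that satisfy Assumptions 1 and 2. The minimax number of rounds needed to achieve $\|x-x^*\|\le\varepsilon\|x^*\|$ at every node is

$$\Theta\Bigg(\sqrt{\frac1\mu\sum_{r=0}^R(2r+1)\delta_r}\ \ln\frac1\varepsilon\Bigg),$$

with absolute constants.

**Proof** For the upper bound, apply Theorem 1 with $x_0=0$ and accuracy $\varepsilon^2\mu/\delta_0\ge\varepsilon^3$. For the lower bound, Theorem 2 gives $T+1\ge\frac16\sqrt{M/\mu}\,\ln\frac1{2\varepsilon}$. At least one round is necessary, and $\varepsilon\le1/4$, so the claim follows. $\blacksquare$

Table 1 evaluates this bound for power-law profiles. The case $a=0$ recovers the order found by Scaman et al. (2017).

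**Table 1** Optimal rounds divided by $\ln(1/\varepsilon)$, for $\delta_r=\max\{\mu,L(r+1)^{-a}\}$, $Q\ge4$, and $\varepsilon\le1/Q$. Constants depend only on $a$.

| Exponent | Order |
|---|---|
| $0\le a<2$ | $R+R^{1-a/2}\sqrt Q$ |
| $a=2$ | $R+\sqrt{Q\ln(R+1)}$ |
| $a>2$ | $R+\sqrt Q$ |

The instance in Theorem 2 concentrates the objective on a few nodes, whose individual smoothness constants can be large. On rings, most of the bound survives without such concentration.

**Theorem 3** Let $\mathcal G$ be a ring, let the profile be as in Theorem 2, and let $s$ be a positive integer such that $4s$ divides $m$. For every $T$, there is a quadratic instance with the following properties:

1. Every $f_i$ is $\mu$-strongly convex and $\delta_0$-smooth.
2. Assumption 2 holds for every choice of root, and each $F_r$ with $r\ge1$ is a uniform average over consecutive nodes.
3. After $T$ rounds of any zero-respecting method, every output $x$ satisfies

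$$\|x-x^*\|\ge\tfrac12\exp\Big(-18(1+T/s)\sqrt{\mu/\delta_{2s}}\Big)\|x^*\|>0.$$

**Proof** Apply Lemma 5 with $\bar r=1$ and $c_0=c_1=c:=\delta_{2s}/16$. Since $\mu\le16c$, inequality (12) gives $\theta^2\le320\mu/\delta_{2s}$.

Give every node the term $\frac\mu2\|\cdot\|^2$. Add $4c\psi_0$ if its index modulo $4s$ lies in $[0,s)$, and add $4c\psi_1$ if it lies in $[2s,3s)$. Each $f_i$ is $\mu$-strongly convex and $(\mu+8c)$-smooth, with $\mu+8c\le\delta_0$.

The average over any $4s$ consecutive nodes equals $f=\Psi$. We use such an average as $F_r$ when $r>2s$. For $1\le r\le2s$, take $F_r=f_o$. The matrices $\nabla^2f_o-\mu I$ and $\nabla^2f-\mu I$ both lie between $0$ and $8cI$, so $f-F_r$ is $8c$-smooth, and $8c\le\delta_r$.

The coordinates first appear in the order $b_1,a_1,b_2,a_2,\dots$, alternately in the groups holding $\psi_1$ and $\psi_0$. These groups are at distance $s+1$, so successive first appearances are at least $s$ rounds apart. Lemma 5 with $J=1+T/s$ finishes the proof. $\blacksquare$

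**Remark 2** If $m\ge4$ is a power of two, then $M\le4\delta_0+12\sum_ss^2\delta_{2s}$, where $s$ ranges over the powers of two with $4s\le m$. The term $\delta_0$ is covered by Nesterov's lower bound with identical local functions. Choosing the largest term shows that, even on the class of Theorem 3, the rate of Algorithm 1 is optimal within a factor $O(\sqrt{\ln m})$.

**Remark 3** Methods based on similarity usually allow exact local subproblem solves. If the root may do this, delete level $1$ from (4) and (5), and add $\nabla F_1(x_t)$ to (5a). Then (5b) is a proximal step on $F_1$. This subproblem is strongly convex, because $F_1+\frac{\delta_1}2\|\cdot\|^2$ is convex and $\alpha^{-1}\ge K_2/2>\delta_1$. Eq. (8) holds with level $1$ omitted, so the same proof gives Theorem 1 with $\delta_0$ replaced by $\delta_1$ in $M$.

## 4 Applications

We evaluate Theorem 1 for the three types of problems considered by Sun et al. (2021). These are analytical upper bounds, and we do not claim that each is optimal for its special model. Assumption 1 is in force throughout.

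### 4.1 Distributed logistic regression

Suppose that agents differ only in their class proportions. Thus $f_i=\sum_cp_{ic}\phi_c$, where $\phi_c$ is the $L$-smooth regularized logistic loss of class $c$. Suppose also that the network-wide proportion vector lies in the span of the proportion vectors at distance less than $\bar r$ from the root.

We can take $F_r=0$ for $r<\bar r$ and $F_r=f$ for $r\ge\bar r$. Then $M\le L\bar r^2+\mu(R+1)^2$, so

$$O\big((R+\bar r\sqrt Q)\ln(4/\varepsilon)\big)$$

rounds suffice. The individual similarity constant can be of order $L$ here, in which case it gives no improvement over $R\sqrt Q$.

### 4.2 Least-squares problems in signal processing

Let $f_i(x)=\frac12\|C_ix-v_i\|^2$, which is $L_i$-smooth with $L_i=\|C_i\|^2$ in the spectral norm. Take $\pi_{r,i}=1/m$ and $\delta_r=\mu+\frac1m\sum_{d_i\ge r}L_i$. Then

$$M=\mu(R+1)^2+\frac1m\sum_iL_i(d_i+1)^2.$$

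Thus a weighted root-mean-square distance replaces the diameter as the multiplier of the condition-number factor. This needs no similarity, and it holds for arbitrary $L_i$-smooth local functions.

### 4.3 Distributed quadratic programming

Let each $f_i$ be the average of $p$ quadratics. Suppose that their Hessians are independent, have a common mean, and have norm at most $L$. They may be indefinite. Let $V_r$ be the number of nodes with $d_i<r$.

By the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3), the average of $N$ such Hessians differs from its mean by at least $u$ in norm with probability at most $2n\exp(-Nu^2/(32L^2))$. Put $\ell=\ln(2n(R+1)/\zeta)$, where $0<\zeta<1$. By a union bound and the triangle inequality, with probability at least $1-\zeta$, each neighborhood average differs from $f$ by a function with smoothness constant $12L\sqrt{\ell/(pV_r)}$. We use $F_r=0$ whenever this exceeds $L$.

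On a grid of fixed dimension $k$ with equal sides, $V_r=\Theta(r^k)$ for $1\le r\le R$, and $R=\Theta(m^{1/k})$. Theorem 1 then gives

$$O\Big(\big[R+\sqrt Q+G(\ell/p)^{1/4}\sqrt Q\big]\ln(4/\varepsilon)\Big)$$

rounds, where $G=\big(\sum_{r=1}^Rr^{1-k/2}\big)^{1/2}$. Table 2 compares $G$ with the factor $R$ obtained from a single similarity constant.

**Table 2** Order of the network factor on grids

| Dimension $k$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| Single similarity constant | $m$ | $m^{1/2}$ | $m^{1/3}$ | $m^{1/4}$ | $m^{1/k}$ |
| Full profile | $m^{3/4}$ | $m^{1/4}$ | $m^{1/12}$ | $\sqrt{\ln m}$ | $1$ |

## 5 Conclusions

Under Assumptions 1–3 with $\delta_0\ge4\mu$, the sum $\sum_r(2r+1)\delta_r$ determines the optimal dimension-independent communication rate of zero-respecting methods on every rooted network, up to an absolute constant. A single loop with one tracking correction and one momentum buffer per distance scale attains this rate globally, even with nonconvex local functions. The algorithm needs a root, known weights and similarity bounds, and exact local gradients. We have not shown whether gossip alone, or a variance-reduced estimator such as SAGA, can retain the same rate.

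## References

Arjevani Y, Shamir O, 2015. Communication complexity of distributed convex learning and optimization. Advances in Neural Information Processing Systems 28.

Carmon Y, Duchi JC, Hinder O, et al., 2020. Lower bounds for finding stationary points I. *Math Program*, 184:71-120.

Dandi Y, Koloskova A, Jaggi M, et al., 2022. Data-heterogeneity-aware mixing for decentralized learning. arXiv:2204.06477.

Flaspohler G, Orabona F, Cohen J, et al., 2021. Online learning with optimism and delay. Proc 38th Int Conf on Machine Learning.

Goujaud B, Taylor A, Dieuleveut A, 2023. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

Gürbüzbalaban M, Rafi MH, Aybat NS, et al., 2026. DREAM: delay-resistant acceleration with momentum. arXiv:2610.37444.

Hendrikx H, Xiao L, Bubeck S, et al., 2020. Statistically preconditioned accelerated gradient method for distributed optimization. arXiv:2002.10726.

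Kluger N, Attia A, Koren T, 2026. Near-optimal decentralized stochastic convex optimization over networks. arXiv:2606.04757.

Kovalev D, Salim A, Richtárik P, 2020. Optimal and practical algorithms for smooth and strongly convex decentralized optimization. arXiv:2006.11773.

Kovalev D, Beznosikov A, Borodich E, et al., 2022. Optimal gradient sliding and its application to optimal distributed optimization under similarity. Advances in Neural Information Processing Systems 35.

Le Bars B, Bellet A, Tommasi M, et al., 2023. Refined convergence and topology learning for decentralized SGD with heterogeneous data. Proc 26th Int Conf on Artificial Intelligence and Statistics.

Lessard L, Recht B, Packard A, 2016. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J Optim*, 26(1):57-95.

Li H, Lin Z, Fang Y, 2020. Variance reduced EXTRA and DIGing and their optimal acceleration for strongly convex decentralized optimization. arXiv:2009.04373.

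Lucas J, Sun S, Zemel R, et al., 2019. Aggregated momentum: stability through passive damping. Int Conf on Learning Representations.

Nesterov Y, 2004. *Introductory Lectures on Convex Optimization: a Basic Course*. Kluwer, Boston.

Popov LD, 1980. A modification of the Arrow-Hurwicz method for search of saddle points. *Math Notes*, 28(5):845-848.

Qu G, Li N, 2018. Harnessing smoothness to accelerate distributed optimization. *IEEE Trans Contr Netw Syst*, 5(3):1245-1260.

Scaman K, Bach F, Bubeck S, et al., 2017. Optimal algorithms for smooth and strongly convex distributed optimization in networks. arXiv:1702.08704.

Shamir O, Srebro N, Zhang T, 2014. Communication-efficient distributed optimization using an approximate Newton-type method. Proc 31st Int Conf on Machine Learning.

Sun B, Hu J, Xia D, et al., 2021. A distributed stochastic optimization algorithm with gradient-tracking and distributed heavy-ball acceleration. *Front Inform Technol Electron Eng*. https://doi.org/10.1631/FITEE.2000615

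Tian Y, Scutari G, Cao T, et al., 2022. Acceleration in distributed optimization under similarity. Proc 25th Int Conf on Artificial Intelligence and Statistics. arXiv:2110.12347.

Tropp JA, 2012. User-friendly tail bounds for sums of random matrices. *Found Comput Math*, 12(4):389-434.

Xin R, Khan UA, 2020. Distributed heavy-ball: a generalization and acceleration of first-order methods with gradient tracking. *IEEE Trans Autom Contr*, 65(6):2627-2633.

Xin R, Khan UA, Kar S, 2020. Variance-reduced decentralized stochastic optimization with accelerated convergence. *IEEE Trans Signal Process*, 68:6255-6271.

Zhang J, Jaillet P, 2025. Multi-timescale gradient sliding for distributed optimization. arXiv preprint.
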